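# Strategic Communication via a Causal Relay: A Single-Letter Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder informs a Bayesian decoder about an i.i.d. source through a relay. The three agents have distinct costs, and the encoder commits before the relay does. Bou Rouphael and Le Treust posed the problem of the encoder's optimal long-run cost for a relay that processes whole blocks. We determine this cost for a causal relay. Alphabets are finite, and the links are noiseless with arbitrary positive rates. The costs of the encoder and the relay are arbitrary, and the decoder's cost satisfies a generic condition. The relay may overrun the block of length $n$ by a delay that the encoder knows only to be at most $D_n$, where $\sqrt n\ll D_n\ll n$. Its best responses are taken up to a vanishing tolerance, or exactly for almost every relay cost. The answer is a single-letter formula in which the relay has one kind of move: it hides the true description among independent decoys. A random code removes all its other moves, and no code removes this one. The same formula is a lower bound in the original block model, for all costs and block lengths.

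## I. INTRODUCTION

We consider a line of three agents with non-aligned objectives. An encoder observes a source sequence, a decoder takes one action per symbol, and all information passes through a relay that is free to distort it. We ask how much of the relay's power can be removed by coding.

Strategic communication goes back to the cheap talk game of Crawford and Sobel [1]. In the Bayesian persuasion game of Kamenica and Gentzkow [2], the sender commits to its signal in advance. Gaussian versions are studied in [3]. Le Treust and Tomala [4] characterized the long-run value of point-to-point persuasion by a splitting problem with an information constraint. Arieli, Babichenko and Sandomirskiy [5] solved the one-shot game with mediators who commit in turn. With one mediator, the sender is confined to signals that the mediator does not wish to garble.

Cascade source coding with a common objective was solved by Yamamoto [6]. Bou Rouphael and Le Treust [7] introduced the strategic cascade, with a relay that reads its whole input before transmitting. They propose formulas for particular rates or aligned costs, which we do not use, and leave the general case open. The difficulty is that the relay's options depend on the code. A decoder who knows the codebook may undo a memoryless garbling, while a relay that knows it may pool carefully chosen codewords.

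In this paper the relay is causal, as in the classical relay channel [8]. Our results are the following.

- Theorem 1 gives a single-letter characterization for all positive rates and all encoder and relay costs. It assumes a nondegenerate decoder, a sublinear delay unknown to the encoder, and a vanishing tolerance for the relay.
- Theorems 2 and 3 remove the tolerance and give converging finite-dimensional bounds, for almost every relay cost.
- Theorem 4 shows that the formula is a lower bound in the block model of [7].
- In the binary example of [7], symbol-by-symbol persuasion gives the encoder nothing. With a causal relay, it reaches Shannon's distortion-rate function.

We do not determine the exact value of the block model. Nor do we prove the general converse for a causal relay whose delay is known exactly to the encoder.

Several ingredients have antecedents. Sending a key last recalls all-or-nothing transforms, and hiding a message among fakes recalls chaffing, both due to Rivest [9]. Non-malleable codes [10] force a restricted adversary to keep the message or replace it by an unrelated one. Random constructions are given in [11], and causal tampering is treated in [12], [13]. In these works the designer chooses the decoder. Here it is Bayesian, so we must control its whole posterior. The weights of the decoys range over Kingman's simplex [14].

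### A. Notations

The alphabets $\mathcal U$ and $\mathcal V$ are finite, and the source law $p=\mathcal P_U$ has full support. For a belief $x\in\Delta(\mathcal U)$ we write $c_i(x,v)=\sum_u x(u)c_i(u,v)$ and $\mathcal V(x)=\arg\min_v c_3(x,v)$. Logarithms are binary, $\mathrm{KL}$ is the relative entropy, and $R=\min(R_1,R_2)$. The norm $\|\cdot\|$ on beliefs is Euclidean.

## II. SYSTEM MODEL

Let $R_1,R_2>0$. For a bit string $M_i$ sent on link $i$, let $M_i[t]$ denote its first $\lfloor tR_i\rfloor$ bits, or the whole string if it is shorter. These are the bits delivered by the end of slot $t$.

**Definition 1.** For a block length $n$ and a delay $d\ge0$, the strategies of the encoder, the relay and the decoder are
$$\sigma:\mathcal U^n\to\Delta(\{0,1\}^{\lfloor nR_1\rfloor}),$$
$$\mu:\{0,1\}^{\lfloor nR_1\rfloor}\to\Delta(\{0,1\}^{\lfloor (n+d)R_2\rfloor}),$$
$$\tau:\{0,1\}^{\lfloor (n+d)R_2\rfloor}\to\Delta(\mathcal V^n).$$
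The relay is *causal*: for every $t$, the law of $M_2[t]$ given $M_1$ depends only on $M_1[t-1]$.

**Definition 2.** The three agents have costs $c_1,c_2,c_3:\mathcal U\times\mathcal V\to\mathbb R$. Their long-run costs are
$$c_i^n(\sigma,\mu,\tau)=\mathbb E\Big[\frac1n\sum_{t=1}^n c_i(U_t,V_t)\Big].$$

**Definition 3.** Let $\mathbb A_3(\sigma,\mu)=\arg\min_\tau c_3^n(\sigma,\mu,\tau)$. Let $\Gamma_r(\sigma,d)$ be the minimum of $c_2^n$ over causal $\mu$ with delay $d$ and $\tau\in\mathbb A_3(\sigma,\mu)$. Let $\mathbb A_2^\delta(\sigma,d)$ be the set of such pairs $(\mu,\tau)$ with $c_2^n\le\Gamma_r(\sigma,d)+\delta$.

These pairs form compact sets, so the extrema exist. Moreover, $\tau\in\mathbb A_3(\sigma,\mu)$ if and only if $V_t\in\mathcal V(\mathcal P_{U_t|M_2})$ almost surely for every $t$. The encoder's problem is
$$\Gamma^n_{D,\delta}=\inf_\sigma\ \max_{0\le d\le D}\ \max_{(\mu,\tau)\in\mathbb A_2^\delta(\sigma,d)}c_1^n(\sigma,\mu,\tau).\tag{1}$$
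It describes the following game.

- The encoder announces $\sigma$, knowing only that $d\le D$.
- The relay learns $\sigma$ and $d$, and announces $\mu$.
- The source is drawn, and the bits flow through both links.
- The decoder acts after slot $n+d$.

**Remark 1.** As in [7], ties between the relay's best responses are broken against the encoder. Taking $D=\delta=0$ and dropping causality gives the block model of [7], whose value we denote by $\Gamma_e^n(R_1,R_2)$.

**Definition 4.** The decoder is *nondegenerate* if:

- (N1) the numbers $c_3(p,v)$, $v\in\mathcal V$, are distinct;
- (N2) every action that is optimal at some belief is the only optimal action at some belief.

Both conditions hold for almost every $c_3$. Indeed, adding a constant to one column $c_3(\cdot,v)$ produces a violation involving $v$ for only finitely many values of the constant.

## III. CASCADE CODING WITH A CAUSAL RELAY

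A *target* $\mathcal Q$ is a law of $(U,T,W)$ on finite alphabets, with $U\sim p$ independent of $T$. Its belief variable is $X=\mathcal Q_{U|TW}(\cdot|T,W)$. Thus $\mathbb E[X|T]=p$, and every finitely supported pair $(T,X)$ with this property comes from a target [2]. Put
$$I(\mathcal Q)=I(U;W|T)=\mathbb E\,\mathrm{KL}(X\|p),\qquad \mathbb Q_0=\{\mathcal Q: I(\mathcal Q)\le\min(R_1,R_2)\}.$$

Let $\Lambda$ be the set of sequences $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum at most one, and put $\lambda_0=1-\sum_{i\ge1}\lambda_i$. Let $\Lambda_k$ be the subset where $\lambda_{k+1}=0$.

**Definition 5.** The *decoy channel* with weights $\lambda\in\Lambda$ draws an independent index $J$ with $\mathbb P(J=i)=\lambda_i$, $i\ge0$. It sets $W_J=W$ if $J\ge1$, draws all other $W_i$ independently from $\mathcal Q_{W|T}$, and outputs $Z=(T,W_1,W_2,\dots)$.

The output is independent of $J$. The belief after observing it is therefore
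$$X^\lambda=p+\sum_{i\ge1}\lambda_i(X_i-p),\tag{2}$$
where the $X_i$ are i.i.d. copies of $X$ given $T$. The weights $(1,0,\dots)$ forward the description, and $\lambda=0$ is silence. The weights do not depend on $T$.

The single-letter best responses of the relay and the optimal cost of the encoder are
$$\mathbb Q_2(\mathcal Q)=\mathop{\arg\min}_{\lambda,\ \mathcal Q_{V|Z}:\ V\in\mathcal V(X^\lambda)}\mathbb E[c_2(U,V)],$$
$$\gamma(\mathcal Q)=\max_{\mathbb Q_2(\mathcal Q)}\mathbb E[c_1(U,V)],\qquad \Gamma^\star=\inf_{\mathcal Q\in\mathbb Q_0}\gamma(\mathcal Q).\tag{3}$$

**Theorem 1.** *Let the decoder be nondegenerate, let $R_1,R_2>0$, and let $D_n=o(n)$.*

*a) For every $\varepsilon>0$ there is $\delta>0$ such that $\Gamma^n_{D_n,\delta}\le\Gamma^\star+\varepsilon$ for all large $n$.*

*b) If $D_n/\sqrt n\to\infty$, then $\liminf_n\Gamma^n_{D_n,\delta}\ge\Gamma^\star$ for every $\delta>0$.*

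*Hence, for $\sqrt n\ll D_n\ll n$,*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\Gamma^n_{D_n,\delta}=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Gamma^n_{D_n,\delta}=\Gamma^\star.$$

### A. Properties of the Single-Letter Problem

*Compactness.* The set $\Lambda$ is compact in $\ell^2$, because $\lambda_i\le1/i$. Also $\mathbb E\|X^\lambda-X^{\lambda'}\|^2\le\sum_{i\ge1}(\lambda_i-\lambda_i')^2$, and the graph of $x\mapsto\mathcal V(x)$ is closed. Taking weak limits of the laws of $(X^\lambda,V)$ shows that the set $\mathcal O(\mathcal Q)$ of feasible pairs $(a_1,a_2)=(\mathbb Ec_1,\mathbb Ec_2)$ is compact. So the extrema defining $\gamma$ are attained.

*Perturbed costs.* For real $s$, define
$$\phi_s(x)=\min_{v\in\mathcal V(x)}(c_2+sc_1)(x,v),$$
$$G_s(\mathcal Q)=\min_{\mathcal O(\mathcal Q)}(a_2+sa_1)=\min_{\lambda\in\Lambda}\mathbb E\,\phi_s(X^\lambda).$$
The function $\phi_s$ is bounded and lower semicontinuous. Write $\gamma_s$ and $\Gamma_s^\star$ for the quantities (3) when the relay's cost is $c_2+sc_1$. Evaluating each of two objectives at a minimizer of the other gives
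$$\gamma_s\le\frac{G_s-G_{s'}}{s-s'}\le\gamma_{s'}\qquad(s'<s).\tag{4}$$
As $s\uparrow0$, limit points of minimizers for $G_s$ are minimizers for $G_0$. Hence
$$\gamma=\lim_{s\downarrow0}\frac{G_0-G_{-s}}s=\inf_{s>0}\frac{G_0-G_{-s}}s.\tag{5}$$

We use three operations on targets.

- *Dilution.* With probability $\eta$, let $T$ take a new value under which $X=p$. This multiplies $I$ by $1-\eta$ and replaces $G_s$ by $(1-\eta)G_s+\eta\phi_s(p)$. By (5), it changes $\gamma$ by at most $2\eta\max|c_1|$.
- *Composition.* By (2), $(X^\lambda)^{\lambda'}$ has the law of $X^{\lambda''}$, where $\lambda''$ lists the products $\lambda_i\lambda_j'$, $i,j\ge1$. For $\lambda\in\Lambda_k$, the pair $(T,X^\lambda)$ is a target with information at most $I(\mathcal Q)$.
- *Recentering.* Suppose a law of beliefs has mean $\bar x\neq p$, and put $\theta=\max_u|\bar x(u)-p(u)|/\min_up(u)$. Mixing in the belief $p+(p-\bar x)/\theta$ with weight $\theta/(1+\theta)$ restores the mean $p$.

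Since $\phi_s$ is discontinuous, the next lemma needs more than truncation.

**Lemma 1.** *Assume (N1). For every $\varepsilon>0$ there is $k$ such that, for every target $\mathcal Q$, every point of $\mathcal O(\mathcal Q)$ is within $\varepsilon$ of a point obtained with weights in $\Lambda_k$.*

*Proof.* The set $\mathcal V(x)$ is determined by the signs of the forms $\ell(x)=c_3(x,v)-c_3(x,v')$, $v\ne v'$. Scale them so that $|\ell(y)|\le\|y\|/2$. By (N1), $\ell(p)\neq0$.

Given $\lambda$, we construct $\lambda'\in\Lambda_k$ and, for each value of $T$, a coupling of $X^\lambda$ and $X^{\lambda'}$. With probability arbitrarily close to one, uniformly in $\lambda$ and $\mathcal Q$, the two beliefs will be arbitrarily close and have the same signs. Copying the action on that event, and taking any best response otherwise, proves the lemma.

Fix a value of $T$, put $\xi_i=X_i-p$, and fix a small $\rho>0$. Suppose $\operatorname{Var}\ell(\xi_1)<\rho$. By Chebyshev's inequality, for any weights, $\ell(X^\lambda)$ has the sign of $\ell(p)$ except with probability $\rho/\ell(p)^2$. It remains to treat the forms of variance at least $\rho$.

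Let $q$ be a large integer and $j=q^2$. Put
$$S=p+\sum_{i\le j}\lambda_i\xi_i,\qquad \Xi=\sum_{i>j}\lambda_i\xi_i,\qquad\beta^2=\sum_{i>j}\lambda_i^2\le q^{-2}.$$
We may assume $\beta>0$. The two cases below depend only on $\lambda$.

*Case 1: $\beta\le\sqrt q\,\lambda_j$.* Keep the first $j$ weights, so that $X^{\lambda'}=S$. Except with probability $q^{-1/2}$,
$$\|\Xi\|\le q^{1/4}\beta\le q^{3/4}\lambda_j\le q^{-5/4}.$$
If an interval of length $\sqrt\rho$ contains $\ell(\xi_1)$ with probability $w$, then
$$2\rho\le\mathbb E[\ell(\xi_1-\xi_2)^2]\le\rho+2(1-w),$$
so $w\le1-\rho/2$. The Kolmogorov–Rogozin inequality [15] states the following. If each of $j$ independent variables lies in any interval of a given length with probability at most $1-\alpha$, then their sum does so with probability at most $C/\sqrt{j\alpha}$, with $C$ universal. Applying it with length $\lambda_j\sqrt\rho$ gives
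$$\mathbb P\big(|\ell(S)|\le q^{3/4}\lambda_j\big)=O(q^{-1/4}/\rho).$$
Outside these events, $\ell(S)$ and $\ell(S+\Xi)$ have the same sign.

*Case 2: $\beta>\sqrt q\,\lambda_j$.* Replace the weights of index above $j$ by $q$ weights equal to $\beta/\sqrt q$, and sort. This is feasible because $\beta\sqrt q\le\beta^2/\lambda_j\le\sum_{i>j}\lambda_i$. Write $X^{\lambda'}=S+\Xi'$.

Both $\Xi/\beta$ and $\Xi'/\beta$ are sums of independent centered vectors of norm at most $\sqrt{2/q}$. Both have covariance $\Sigma=\operatorname{Cov}(\xi_1)$, which ranges over a bounded set. By Lindeberg's theorem, their Prokhorov distances to $\mathcal N(0,\Sigma)$ are less than some $\eta_q\to0$, uniformly. We can therefore couple them, independently of $S$, with $\mathsf N\sim\mathcal N(0,\Sigma)$ so that both are within $\eta_q$ of $\mathsf N$ except with probability $2\eta_q$. The beliefs are then within $2\beta\eta_q$ of each other. Their signs agree unless $|\ell(S)+\beta\ell(\mathsf N)|\le\beta\eta_q$, which has probability at most $\eta_q/\sqrt\rho$.

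Choose $\rho$ small, then $q$ large, and set $k=q^2+q$. ∎

### B. Achievability of Theorem 1

The encoder uses a random code and withholds a constant number of index bits until the end of the block. The next lemma shows that the relay can then produce only beliefs of the form (2).

**Lemma 2.** *Let $I(\mathcal Q)<R'$, let $f:\Delta(\mathcal U)\to\mathbb R$ be Lipschitz, and let $\varepsilon>0$. There exist $b\in\mathbb N$, $\delta_0>0$ and, for all large $n$, beliefs $x_t(a)$ indexed by $t\le n$ and*
$$a=(m,\kappa)\in\{0,1\}^{\lfloor nR'\rfloor}\times\{0,1\}^b,$$
*with the following properties. Let $\tilde{\mathcal P}$ be the law under which $A$ is uniform and $U^n\sim\prod_tx_t(A)$.*

*1) $\theta_n:=\|\tilde{\mathcal P}_{U^n}-p^{\otimes n}\|_1\to0$, and the law of $x_t(A)$, averaged over $t$, converges to the law of $X$.*

*2) Let $(Y_1,Y_2)$ be the output of any channel with input $A$ such that the law of $Y_1$ depends only on $m$ and $Y_2$ takes at most $2^{\delta_0n}$ values. Then*
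$$\tilde{\mathbb E}\Big[\frac1n\sum_tf\big(\tilde{\mathcal P}_{U_t|Y_1Y_2}\big)\Big]\ge\min_{\lambda\in\Lambda}\mathbb E f(X^\lambda)-\varepsilon.$$

*Proof.* Choose $r$ with $\operatorname{Lip}(f)/\sqrt r\le\varepsilon/2$, then $\zeta>0$ with $3r\zeta\max|f|<\varepsilon/2$. Fix a sequence $T_1,\dots,T_n$ whose type tends to $\mathcal Q_T$. Draw all $x_t(a)$ independently from $\mathcal Q_{X|T=T_t}$.

The soft covering lemma [16, Sec. VII] states that $\mathbb E\theta_n\to0$ when the limiting rate of the codebook exceeds $I(U;X|T)=I(\mathcal Q)$. With the law of large numbers, this gives 1) with probability tending to one.

*A property of the codebook.* Let $F$ be a set of fewer than $r$ indices, and let $a\notin F$. Say that $a$ is *tied* to $F$ if the joint type of $\big(T_t,(x_t(a'))_{a'\in F},x_t(a)\big)$ is at $\ell^1$ distance more than $\zeta$ from the type of $\big(T_t,(x_t(a'))_{a'\in F}\big)$ multiplied by $\mathcal Q_{X|T}$. Conditionally on all other codewords, this has probability at most $2^{-E_0n}$ for large $n$, by Hoeffding's inequality. Here $E_0>0$ depends only on $\mathcal Q,r,\zeta$. Choose
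$$K=2^b\ge\frac{4R'}{E_0\zeta},\qquad N+1=\big\lfloor2^{E_0\zeta n/(2r+2)}\big\rfloor,\qquad0<\delta_0<\frac{E_0\zeta}{2r+2}.$$
Call the $K$ indices with a given $m$ a *row*. With probability tending to one, the following holds.

**(P)** *Take any ordered list of $j$ distinct rows, and order its $jK$ indices by row and then by $\kappa$. Take any family $\mathcal F$ of at most $N$ sets of fewer than $r$ indices. Then fewer than $\zeta jK$ indices of the list are tied to a member of $\mathcal F$ consisting of their predecessors.*

To prove this, put $z=jK$. A violation is specified by the list, by $\min(N,z)$ sets of its indices, and by assigning to each index one of these sets or none. The number of specifications is at most
$$2^{nR'j}(z+1)^{r\min(N,z)}(N+1)^z\le2^{nR'j}(N+1)^{(r+1)z},$$
since $\log(1+y)/y$ decreases in $y$. Each assigned set consists of predecessors. Revealing the codewords in order therefore shows that a given specification is a violation with probability at most $2^{-E_0n\zeta z}$. The total probability is at most $\sum_{j\ge1}2^{-jE_0\zeta Kn/4}\to0$.

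Fix codebooks satisfying 1) and (P).

*Samples from the posterior.* Condition on $Y_1=y_1$. Then $\kappa$ is still uniform and independent of $m$. Order the rows by their conditional probabilities $\alpha_1\ge\alpha_2\ge\cdots$.

For each value $y_2$, draw $r-1$ indices independently from $\tilde{\mathcal P}_{A|y_1y_2}$. This table is independent of $(A,Y_2)$. Let $\mathcal F$ consist of all subsets of its $(r-1)$-tuples, so that $|\mathcal F|\le2^{r+\delta_0n}\le N$. Call an index *bad* if it is tied to a member of $\mathcal F$ consisting of its predecessors. Let $n_j$ count the bad indices in the first $j$ rows. By (P) and summation by parts, for every table,
$$\tilde{\mathcal P}(A\text{ is bad}\mid y_1)=\frac1K\sum_j(\alpha_j-\alpha_{j+1})n_j\le\zeta\sum_jj(\alpha_j-\alpha_{j+1})=\zeta.$$

Let $A_1=A$, and let $A_2,\dots,A_r$ be the tuple attached to the realized $Y_2$. Given $(Y_1,Y_2)$, these $r$ indices are i.i.d. from the posterior. The probability that $A_1$ is tied to the set of those $A_i$ that strictly precede it is at most $\zeta$. By exchangeability, the same bound holds for each $A_i$.

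Hence, except with probability $r\zeta$, the joint type of $T^n$ and the distinct sampled codewords is within $r\zeta+o(1)$ of the law $\mathcal Q_T\prod\mathcal Q_{X|T}$. On this event, let $\lambda$ list the multiplicities of the distinct indices divided by $r$. Then
$$\frac1n\sum_tf\Big(\frac1r\sum_ix_t(A_i)\Big)\ge\mathbb Ef(X^\lambda)-(r\zeta+o(1))\max|f|.$$
Finally, $\tilde{\mathcal P}_{U_t|Y_1Y_2}=\tilde{\mathbb E}[x_t(A)|Y_1,Y_2]$ is at mean distance at most $1/\sqrt r$ from $\frac1r\sum_ix_t(A_i)$. The total error is at most $\varepsilon/2+3r\zeta\max|f|+o(1)$, uniformly over channels. ∎

We now prove Theorem 1 a).

*Choice of the target.* By dilution, choose $\mathcal Q$ with $I(\mathcal Q)<R$ and $\gamma(\mathcal Q)\le\Gamma^\star+\varepsilon$. Below, $G_s$ stands for $G_s(\mathcal Q)$. By (5), choose $s>0$ with
$$(G_0-G_{-s})/s\le\Gamma^\star+2\varepsilon,$$
and put $\varepsilon'=s\varepsilon$.

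The function $\phi_{-s}$ is an increasing limit of Lipschitz functions. By compactness of $\Lambda$, one of them satisfies $f\le\phi_{-s}$ and $\min_\lambda\mathbb Ef(X^\lambda)\ge G_{-s}-\varepsilon'$.

By Lemma 1, some finitely supported $\lambda$ satisfies $\mathbb E\phi_0(X^\lambda)\le G_0+\varepsilon'$. For each value $x$ of $X^\lambda$, take $v\in\mathcal V(x)$ attaining $\phi_0(x)$. By (N2), some belief $z_v$ has $\mathcal V(z_v)=\{v\}$. Move $x$ to $(1-\eta)x+\eta z_v$, where $v$ is the only best response. Then recenter for each value of $T$.

This gives a target $\hat{\mathcal Q}$ whose belief $\hat X$ is, given $T$, at mean distance $O(\eta)$ from $X^\lambda$. Put $\bar\phi(x)=\max_{v\in\mathcal V(x)}c_2(x,v)$. For small $\eta$, composition and continuity give
$$I(\hat{\mathcal Q})<R,\qquad\min_{\lambda'}\mathbb Ef(\hat X^{\lambda'})\ge G_{-s}-2\varepsilon',\qquad\mathbb E\bar\phi(\hat X)<G_0+2\varepsilon'.$$
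Since $\bar\phi$ is upper semicontinuous, some Lipschitz $\bar f\ge\bar\phi$ satisfies the last inequality too.

*Encoding.* Apply Lemma 2 to $\hat{\mathcal Q}$, $f$ and $\varepsilon'$, with $I(\hat{\mathcal Q})<R'<R$. The encoder draws $A=(m,\kappa)$ from $\tilde{\mathcal P}_{A|U^n}$, defined arbitrarily on null sequences. Put $n_0=n-\lceil\sqrt n\rceil$. The string $M_1$ begins with $m$, carries $\kappa$ immediately after position $\lfloor n_0R_1\rfloor$, and is zero elsewhere.

For any relay, the true law of $(U^n,A,M_2)$ is at $\ell^1$ distance $\theta_n$ from its law under $\tilde{\mathcal P}$. Consequently $\mathbb E\|\mathcal P_{U_t|M_2}-\tilde{\mathcal P}_{U_t|M_2}\|_1\le2\theta_n$. Expectations of $f$ and $\bar f$ at the decoder's beliefs thus differ by $o(1)$ under the two laws, uniformly in $\mu$.

*Forwarding.* For every $d\ge0$, the relay can deliver $A$ causally. It places bit $j$ of $m$ in position $\lceil(j/R+1)R_2\rceil$, and places $\kappa$ in the last $b$ of the first $\lfloor nR_2\rfloor$ positions. By Lemma 2, part 1),
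$$\Gamma_r(\sigma,d)\le\mathbb E\bar f(\hat X)+o(1)\le G_0+2\varepsilon'+o(1).\tag{6}$$

*Arbitrary relays.* Let $\mu$ be causal with delay $d\le D_n$. The law of $Y_1=M_2[n_0]$ depends only on $m$. The rest $Y_2$ of $M_2$ has $o(n)$ bits. By Lemma 2, part 2), every $\tau\in\mathbb A_3(\sigma,\mu)$ satisfies
$$c_2^n-sc_1^n\ge\frac1n\sum_t\mathbb Ef(\mathcal P_{U_t|M_2})\ge G_{-s}-3\varepsilon'-o(1).\tag{7}$$
Take $\delta=\varepsilon'$. For $(\mu,\tau)\in\mathbb A_2^\delta(\sigma,d)$, inequalities (6) and (7) give
$$c_1^n\le\frac{G_0-G_{-s}}s+6\varepsilon+o(1)\le\Gamma^\star+8\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, this proves Theorem 1 a). ∎

### C. Converse Proof

Given $\sigma$ and a relay strategy with output $B$, define the *induced target* by taking $T$ uniform on $\{1,\dots,n\}$, $U=U_T$ and $W=B$. Since the source is i.i.d.,
$$nI(\mathcal Q)=\sum_tI(U_t;B)\le I(U^n;B)\le\min\big(nR_1,(n+d)R_2\big).\tag{8}$$
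Sending $k$ streams separately would multiply the relay's rate by $k$. The next lemma sends them with a vanishing overhead.

**Lemma 3.** *For every $k$ there is $e=O(\sqrt n)$, depending only on $n,k,R_2$, with the following property. Let $\mu$ be causal with delay $d\le n$, and let $\mathcal Q$ be the induced target. Every point of $\mathcal O(\mathcal Q)$ obtained with $\lambda\in\Lambda_k$ equals $(c_1^n,c_2^n)$ for some causal $\mu'$ with delay $d+e$ and some $\tau'\in\mathbb A_3(\sigma,\mu')$.*

*Proof.* Put $h=\lceil\sqrt n\rceil$. Cut $B$ into packets $B_1,B_2,\dots$, where $B_l$ contains the bits of slots $(l-1)h+1,\dots,lh$. By causality, the relay can generate $B_l$ by slot $lh$.

For every prefix $y$ of positive probability, partition the circle $\mathbb R/\mathbb Z$ into arcs $\mathcal I(y,y')$ of lengths $\mathbb P(B_l=y'\mid B_{<l}=y)$. Fix shifts $z=(z_{l,i})$ in the circle, for $1\le i\le k$.

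The relay privately draws $J\sim\lambda$. At stage $l$ it draws a point $\omega_l$. This point is uniform on $\mathcal I(B_{<l},B_l)-z_{l,J}$ if $J\ge1$, and uniform on the circle if $J=0$. Define $k$ streams recursively by
$$\omega_l+z_{l,i}\in\mathcal I(B^i_{<l},B^i_l),\qquad1\le i\le k.$$
If $J\ge1$, then $B^J=B$. If $J=0$, then $B$ is independent of $\omega$.

Given $J\geq1$ and $\omega_{<l}$, the packet $B_l$ has law $\mathbb P(\cdot|B_{<l})$, so $\omega_l$ is uniform. The points $\omega_l$ are therefore i.i.d. uniform and independent of $J$. For each fixed $z$, any function of $\omega$ that determines the streams gives the belief
$$\lambda_0p+\sum_{i=1}^k\lambda_i\,\mathcal P_{U_t|B=B^i}\tag{9}$$
about $U_t$.

At stage $l$, the $k$ shifted partitions cut the circle into at most $k2^{|B_l|}$ cells, where $|B_l|$ is the packet length. These cells are determined by $z$ and the earlier cells. The relay sends the number of the cell containing $\omega_l$, using $|B_l|+\lceil\log k\rceil$ bits. The decoder applies the given single-letter rule to $(t,B^1,\dots,B^k)$, which is a best response by (9).

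If the shifts are i.i.d. uniform, so are all the points $\omega_l+z_{l,i}$. The streams are then i.i.d. copies of $B$. The cost pair averaged over $z$ is thus the given point of $\mathcal O(\mathcal Q)$. By Carathéodory's theorem, it is a convex combination of the cost pairs of three values of $z$. The relay draws one of these and announces it in a two-bit header.

After the header it sends $\lceil hR_2\rceil$ zeros, and then the cell numbers. Cell number $l$ starts after position $\lfloor lhR_2\rfloor$, so the strategy is causal. There are $O(\sqrt n)$ packets, hence $O(\sqrt n)$ extra bits. ∎

We now prove Theorem 1 b). Fix $0<\varepsilon\le\delta/2$, take $k$ from Lemma 1, and take $e$ from Lemma 3. Let $\sigma$ be arbitrary.

The numbers $\Gamma_r(\sigma,d)$ are uniformly bounded, and $D_n/e\to\infty$. Telescoping over the multiples of $e$ shows that, for all large $n$ and uniformly in $\sigma$, some $d\le D_n-e$ satisfies
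$$\Gamma_r(\sigma,d)\le\Gamma_r(\sigma,d+e)+\varepsilon.$$
Take a pair that is optimal for the relay at delay $d$, and let $\mathcal Q$ be the induced target. Forwarding is a feasible decoy channel, so $G_0(\mathcal Q)\le\Gamma_r(\sigma,d)$. By (8) and dilution,
$$\gamma(\mathcal Q)\ge\Gamma^\star-2\max|c_1|\,D_n/n.$$

Apply Lemmas 1 and 3 to the point $(\gamma(\mathcal Q),G_0(\mathcal Q))$. We obtain $(\mu',\tau')$ with delay $d+e$ such that
$$c_2^n\le G_0(\mathcal Q)+\varepsilon\le\Gamma_r(\sigma,d+e)+\delta,\qquad c_1^n\ge\gamma(\mathcal Q)-\varepsilon.$$
This pair belongs to $\mathbb A_2^\delta(\sigma,d+e)$, and it costs the encoder at least $\Gamma^\star-\varepsilon-o(1)$. ∎

**Remark 2.** The unknown delay can be replaced by a price. Suppose the relay chooses $d$ itself and adds $d/D_n$ to its cost, where $\sqrt n\ll D_n\ll n$. Its near-optimal choices satisfy $d=O(D_n)$ and $c_2^n\le\Gamma_r(\sigma,0)+\delta$, so (6) and (7) still apply. The extra delay $e$ costs it $o(1)$, which replaces the telescoping argument. The limiting value is again $\Gamma^\star$.

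## IV. EXACT BEST RESPONSES AND CARDINALITY BOUNDS

Call $c_2$ *regular* if $s\mapsto\Gamma_s^\star$ is continuous at $0$. By (4), this function is nonincreasing. So $c_2+sc_1$ is regular for all but countably many $s$. By (5), $\Gamma^\star$ is an infimum of continuous functions of $c_2$, hence Borel. Fubini's theorem then shows that almost every $c_2$ is regular.

**Theorem 2.** *Let the decoder be nondegenerate, let $c_2$ be regular, and let $\sqrt n\ll D_n\ll n$. Then*
$$\lim_{n\to\infty}\Gamma^n_{D_n,0}=\Gamma^\star.$$
*The same holds if the innermost maximum in (1) is replaced by a minimum.*

*Proof.* The upper bound follows from Theorem 1 a). For the lower bound, fix $s,\delta>0$ and apply Theorem 1 b) to the relay cost $c_2+sc_1$. For each $\sigma$, it gives a delay $d\le D_n$ and a $\delta$-best response for that cost. Its cost pair $(a_1',a_2')$ satisfies $a_1'\ge\Gamma_s^\star-o(1)$.

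Let $(a_1,a_2)$ be the cost pair of any element of $\mathbb A_2^0(\sigma,d)$. Then $a_2\le a_2'$ and $a_2'+sa_1'\le a_2+sa_1+\delta$. Hence $a_1\ge a_1'-\delta/s$. Let $n\to\infty$, then $\delta\to0$, then $s\to0$. ∎

Let $G_s^N$ be $G_s$ with $\lambda$ restricted to $\Lambda_N$. For $s\ne0$, consider the finite-dimensional problem
$$\Delta_{s,N}=\inf_{\mathcal Q\in\mathbb Q_0,\ |\mathcal T|,|\mathcal W|\le N}\frac{G_s^N(\mathcal Q)-G_0^N(\mathcal Q)}s.$$

**Theorem 3.** *Assume (N1). For every $s\in(0,1]$ and all sufficiently large $N$,*
$$\Gamma_s^\star-2s\le\Delta_{s,N}-s\le\Gamma^\star\le\Delta_{-s,N}+s\le\Gamma_{-s}^\star+2s.$$
*For regular $c_2$, these bounds converge to $\Gamma^\star$ as $s\to0$.*

*Proof.* By (4), it suffices to show that $\Delta_{\pm s,N}$ converges, as $N\to\infty$, to the same infimum without restrictions. By Lemma 1, $G^k_{s'}\to G_{s'}$ uniformly in $\mathcal Q$ for $s'\in\{0,\pm s\}$. It remains to approximate the $G_{s'}^k(\mathcal Q)$ using small alphabets, for fixed $k$.

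Consider the functions
$$(x_1,\dots,x_k)\mapsto\phi_{s'}\Big(\lambda_0p+\sum_i\lambda_ix_i\Big),\qquad\lambda\in\Lambda_k.$$
They are uniformly bounded. Their subgraphs are Boolean combinations of a bounded number of half-spaces, so they form a VC class. For such a class, the expected uniform error of an average of $L$ i.i.d. samples is $O(L^{-1/2})$, whatever the law [17, Secs. 2.6, 2.14].

Draw $L$ values of $T$ and, for each, a row of $L$ conditionally independent values of $X$. The VC bound applies to the average over rows for any $k$ distinct columns. Now average over all ordered $k$-tuples of columns, of which at most a fraction $k^2/L$ have repetitions. This shows that the empirical law reproduces every $\mathbb E\phi_{s'}(X^\lambda)$, with expected uniform error $O(L^{-1/2})$.

The average distance of the row means to $p$, and the error on $\mathbb E\,\mathrm{KL}(X\|p)$, are also $O(L^{-1/2})$ in expectation. Fix a sample for which all these errors are $O(L^{-1/2})$. Recenter each row, and dilute by $O(L^{-1/2})$ to restore the rate constraint. The resulting target belongs to $\mathbb Q_0$ and has $|\mathcal T|,|\mathcal W|\le L+1$. Its values $G^k_{s'}$ differ from those of $\mathcal Q$ by $O(L^{-1/2})$, uniformly in $\mathcal Q$. ∎

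## V. THE BLOCK RELAY

We return to the model of [7]. No assumption on the decoder is needed here.

**Theorem 4.** *For all costs, all positive rates and every $n$, $\ \Gamma_e^n(R_1,R_2)\ge\Gamma^\star$.*

**Lemma 4.** *In the block model, fix $\sigma$ and a relay strategy with output $B\in\mathcal M_2$. Let $\pi$ be a random element of $\Delta(\mathcal M_2)$ with mean $\mathcal P_B$. Let each $V_t$ be a best response to $x_t=\sum_y\pi(y)\mathcal P_{U_t|B=y}$, and put $a_i=\frac1n\sum_t\mathbb E\,c_i(x_t,V_t)$. Then some $\mu'$ and $\tau'\in\mathbb A_3(\sigma,\mu')$ satisfy either $c_2^n<a_2$, or $c_2^n=a_2$ and $c_1^n\ge a_1$.*

*Proof.* By Carathéodory's theorem, we may assume that $(\pi,V^n)$ takes finitely many values $(\pi_j,v_j^n)$. Consider all weights $w_j\ge0$ satisfying the $|\mathcal M_2|$ equations $\sum_jw_j\pi_j=\mathcal P_B$. Minimize the relay's cost over these weights, and then maximize the encoder's cost among the minimizers. The optimum is attained at a vertex, which has at most $|\mathcal M_2|$ nonzero weights. The relay generates $B$ and sends $j$ with probability $w_j\pi_j(B)/\mathcal P_B(B)$. The decoder plays $v_j^n$. ∎

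*Proof of Theorem 4.* Fix $\sigma$, take a best response of the relay, and let $\mathcal Q$ be the induced target. By (8) with $d=0$, we have $\mathcal Q\in\mathbb Q_0$. Take weights $\lambda$ and a decoding rule attaining $(\gamma(\mathcal Q),G_0(\mathcal Q))$. Apply Lemma 4 to
$$\pi=\lambda_0\mathcal P_B+\sum_{i\ge1}\lambda_i\delta_{B^i},$$
where the $B^i$ are i.i.d. copies of $B$. Since $G_0(\mathcal Q)$ is at most the relay's optimal cost, the first alternative is impossible. We obtain a best response with $c_1^n\ge\gamma(\mathcal Q)\ge\Gamma^\star$. ∎

## VI. BINARY EXAMPLE

Let $\mathcal U=\{0,1\}$, identify a belief with the probability of $1$, and let $p_0>0$ be the prior. The decoder has two actions, and it leaves its default action at a threshold $g\in(p_0,1)$. Let $c_1=c_3$. The relay pays $1$ for the default action and $0$ for the other.

The relay thus maximizes $\mathbb P(X\ge g)$, whereas the encoder maximizes $\mathbb E(X-g)^+$. Let $\Gamma^c(R)$ be Shannon's distortion-rate function for $c_1$, which is the value under full cooperation.

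The example of [7] has $p_0=0.4$, $g=0.6$ and encoder cost $4-15\,\mathbb E(X-g)^+$. We follow its figure of expected costs, since its table for $c_2$ has the two columns exchanged. Full revelation costs $1.6$.

In the one-shot game, the relay adds low beliefs to any signal whose belief exceeds $g$, until that belief equals $g$. The encoder therefore gains nothing and pays $4$.

**Proposition 1.**

*a) If $p_0\le1/2<g$, then $\Gamma^\star=\Gamma^c(R)$ at all positive rates. Moreover, $\Gamma^n_{D_n,0}\to\Gamma^c(R)$ for every $D_n=o(n)$, including $D_n=0$.*

*b) If $p_0<g<1/2$ and $R\ge H(p_0)$, then $\Gamma^\star>\Gamma^c(R)$, although the relay strictly prefers full revelation to silence.*

*c) For the example of [7] in the block model, $\inf_n\Gamma^n_e(R_1,R_2)>1.6$ at all rates.*

Part b) shows that decoys give the relay more than a choice between forwarding and silence. Parts a) and c) show that the value $1.6$ reported in [7] is reached with a causal relay when $R\ge H(0.4)$, but not with a block relay.

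*Proof.* a) Clearly $\Gamma^\star\ge\Gamma^c(R)$. If silence attains $\Gamma^c(R)$, equality is immediate. Otherwise, merging beliefs that lead to the same action gives a cooperative optimum with two beliefs $x_0<p_0<g<x_1$. Let $\bar x$ be their midpoint and $w=\mathbb P(X=x_1)$. We claim that $1/2\le\bar x<g$.

For $R\ge H(p_0)$, take $x_0=0$ and $x_1=1$. For smaller $R$, the optimum maximizes $\mathbb E[(X-g)^++\beta H(X)]$ for some $\beta>0$. A common line is then tangent to this function at $x_0$ and $x_1$. Evaluating the line at $g$ gives $\mathrm{KL}(g\|x_0)=\mathrm{KL}(g\|x_1)$, that is,
$$\int_{x_0}^{x_1}\frac{x-g}{x(1-x)}\,dx=0.$$
Pairing the points $\bar x\pm y$ shows that $g-\bar x$ has the sign of $\bar x-1/2$. Since $g>1/2$, the claim follows. In particular, $w\le1/2$.

Next we show that $\mathbb P(X^\lambda\ge g)\le w$ for every $\lambda$. This is a bound of the "bold play" type [18], and we prove it by Katona's circle method [19]. Take i.i.d. uniform points $\omega_i$ on the circle. Put $X_i(z)=x_1$ if $\omega_i\in[z,z+w)$, and $X_i(z)=x_0$ otherwise. If the arcs at $z$ and $z'$ are disjoint, then
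$$X^\lambda(z)+X^\lambda(z')\le2\bar x<2g.$$
If the set $\{z:X^\lambda(z)\ge g\}$ contains a point $z_0$, it therefore lies in $(z_0-w,z_0+w)$. It contains no two points $z$ and $z+w$, so its measure is at most $w$. Taking expectations proves the bound.

To break ties, let $T$ select with probability $\eta$ the law with $X\in\{0,g\}$ and mean $p_0$. On that part, forwarding gives the relay $p_0/g$, and any other weights give at most $(p_0/g)^2$. Forwarding is now its unique best choice of weights. Lower the rate of the main part by $O(\eta)$ and let $\eta\to0$. Continuity of $\Gamma^c$ gives $\Gamma^\star\le\Gamma^c(R)$.

The operational statement follows from Theorem 1 a) and Shannon's converse.

b) Suppose $\gamma(\mathcal Q)\le\Gamma^c(R)+\varepsilon$, and let $X'=X^\lambda$ be the belief under a best response. We have
$$(1-g)x-(x-g)^+\ge g\min(x,1-x)\qquad(0\le x\le1).$$
Hence $\mathbb E|X'-U|=O(\varepsilon)$, and the relay obtains at most $p_0+O(\varepsilon)$. Composing $\lambda$ with the weights $(1/2,1/2)$ gives it at least $1-(1-p_0)^2-O(\varepsilon)$, because $g<1/2$. This is a contradiction for small $\varepsilon$.

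c) Suppose a best response $\mu$ to $\sigma$ gives $c_1^n\le1.6+\varepsilon$. As in b), the decoder's beliefs satisfy $\frac1n\sum_t\mathbb E|X_t-U_t|=O(\varepsilon)$. The decoder thus leaves its default action on an expected fraction at most $0.4+O(\varepsilon)$ of the symbols.

Draw three source sequences jointly, independently over $t$. With probability $0.6$, a uniformly chosen pair of the three symbols equals $1$ and the third equals $0$. Otherwise all three are $0$. Each sequence has the source law. Pass them through $\sigma$ and $\mu$ to obtain $B^1,B^2,B^3$, and put $\pi=\frac13\sum_i\delta_{B^i}$.

The resulting beliefs exceed $0.6$ on an expected fraction at least $0.6-O(\varepsilon)$ of the symbols, since $2/3>0.6$. By Lemma 4, the relay can do at least as well. This contradicts its optimality once $\varepsilon$ is below a constant independent of $n$. ∎
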